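# Liveness Synthesis for Recursive Programs: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liveness synthesis for recursive programs is a game on the leftmost derivations of a context-free grammar $G$. The winning condition is given by a non-deterministic Büchi automaton with $n$ states. Meyer, Muskalla, and Neumann showed that these games are determined, have the same winner as a certain finite parity game, and can be solved in doubly exponential time. We give a short proof from first principles, using neither Safra's construction nor positional determinacy. The idea is to summarize the grammar first and to determinize afterwards, when a crude determinization is good enough. The running time is $2^{2^{O(n^2)}}\cdot 2^{O(\log^2|G|)}$. Their lasso criterion for liveness verification follows as well.

## 1 Introduction

A recursive program that interacts with an environment can be modeled by a context-free grammar whose non-terminals are divided between two players. Refuter tries to derive an infinite word that violates a specification, and prover tries to stop her. In the *liveness synthesis problem*, the specification is a Büchi automaton $A$ with $n$ states.

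Meyer, Muskalla, and Neumann [13, Theorems 18 and 20] proved that the game is determined, and that its winner is the winner of a finite parity game built from formula summaries. They decide the winner in time $O(2^{2^{n^{c_1}}}\cdot 2^{|G|^{c_2}})$ for constants $c_1,c_2$. Our contribution is a simpler proof of these statements, with a better dependence on the grammar. The 2EXPTIME lower bound, which [13] inherits from finite games [15], is not our subject.

The proof in [13] first determinizes $A$ and then computes summaries over the states of the deterministic automaton. The second step costs an exponential, so the first has to be a singly exponential construction like Safra's [17, 16]. Correctness then takes a calculus of conjunctive normal forms, choice functions refined along a well-founded order, positional determinacy of parity games, and a translation of strategies for each player.

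Two observations remove all of this.

First, *the deterministic automaton need not enter the recursion*. A play splits into rounds, each of which derives a finite word. We summarize a round by the effect of this word on the non-deterministic automaton. A deterministic *monitor* reads these effects between the rounds. The sizes of the summaries and of the monitor now multiply, so the monitor may be doubly exponential. A plain list of subset constructions will do.

Second, *all that matters about a round is which sets of outcomes refuter can force*. This information is a map on sets. It is computed by composing maps, and it determines the winner of the infinite game by induction on the priorities. The parity game of [13] yields the same map, so no strategies have to be translated.

**Related Work.** The other route we know determinizes $A$ and solves a pushdown parity game, by Walukiewicz's reduction [18] or by saturation [3]. It also pays an exponential in the number of deterministic states, and so also needs a singly exponential determinization. Closest to our monitors are the stair automata of Löding, Madhusudan, and Serre [12], which likewise process summarized blocks of a word. There, the deterministic states become part of the pushdown game.

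Each of our ingredients has ancestors. Our contribution is to arrange them so that their elementary versions suffice. Summaries over boxes for finite games are due to Holík, Meyer, and Muskalla [10]; see [7] for higher order. The predicate transformers of Section 3.1 follow Hesselink [9] and Burkart and Steffen [2]. Section 3.2 is the fixed-point characterization of parity games by Emerson and Jutla [5], stated for rounds instead of moves; see also [11, 1, 8]. The monitor combines the breakpoint construction [14, 4] with the ordered lists of Esparza, Křetínský, Raskin, and Sickert [6]. We prove everything we use from these works.

## 2 ω-Context-Free Games

We fix a grammar $G=(N,T,P,S)$ in which every non-terminal has a rule. Its size $|G|$ counts the symbols and the lengths of the rules. The non-terminals are partitioned into $N_\square$, owned by *prover*, and $N_\bigcirc$, owned by *refuter*. A *tail rule* has the form $X\to\eta Y$ with $Y\in N$. We also fix a non-deterministic Büchi automaton $A=(T,Q,q_{init},Q_F,\to)$ with $n$ states and language $\mathcal L^\omega(A)$.

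In the *finite game* from $\alpha\in(N\cup T)^*$, the owner of the leftmost non-terminal rewrites it by a rule of her choice. This continues until a terminal word is reached, or forever.

The *ω-context-free game* starts in $S$. It has the same moves, except that only tail rules may be used in positions $wX$ with $w\in T^*$. Refuter wins a play if such positions occur infinitely often and the terminal prefixes converge to an infinite word outside $\mathcal L^\omega(A)$. Prover wins all other maximal plays, including the finite ones.

The positions $wX$ cut a play into *rounds*. In a round from $X$, the owner of $X$ picks a tail rule $X\to\eta Y$, and the finite game from $\eta$ is played. If it yields a terminal word, the next round starts from $Y$. The round *fails* if $X$ has no tail rule or the finite game does not end. Thus refuter wins iff no round fails and the words $w_0,w_1,\dots$ of the rounds concatenate to an infinite word outside $\mathcal L^\omega(A)$.

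**Example 1.** Take the rules $S\to \mathit{req}\,Y S$ and $Y\to \mathit{ack}\mid\varepsilon\mid YY$, and let $A$ demand infinitely many $\mathit{ack}$. If refuter owns $Y$, she wins by always choosing $\varepsilon$. If prover owns $Y$, she wins by always choosing $\mathit{ack}$. She also wins by always choosing $YY$, which makes the first round fail.

A *box* is either a directed graph on $Q$ in which some edges are marked *final*, or the extra element $\mathrm{id}$. There are $b=3^{n^2}+1$ boxes. For $w\neq\varepsilon$, the box $\rho_w$ has an edge $(q,q')$ if $A$ has a $w$-labeled path from $q$ to $q'$. The edge is final if some such path contains a state from $Q_F$. We put $\rho_\varepsilon=\mathrm{id}$.

The composition $\tau;\rho$ is relational composition, with $\mathrm{id}$ neutral. An edge of $\tau;\rho$ is final if it can be composed from two edges at least one of which is final. Then $\rho_{xy}=\rho_x;\rho_y$.

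## 3 Liveness Synthesis

We first solve a single round, then a sequence of rounds with priorities, and finally supply the priorities. The lemmas are proven in Appendix A.

### 3.1 From Finite Games to Transformers

Let $C$ be the state set of a complete deterministic finite automaton over $T$, and write $c\cdot w$ for the state reached from $c$ on $w$. We assign to each sentential form $\alpha$ a monotone map $\sigma_\alpha:\mathcal P(C)\to\mathcal P(C)$, its *transformer*. The transformers are the least solution to

$$\sigma_\varepsilon(M)=M,\qquad \sigma_a(M)=\{c\mid c\cdot a\in M\},\qquad \sigma_{\alpha\beta}=\sigma_\alpha\circ\sigma_\beta,$$

$$\sigma_X(M)=\bigcap_{X\to\eta}\sigma_\eta(M)\quad(X\in N_\square),\qquad\quad \sigma_X(M)=\bigcup_{X\to\eta}\sigma_\eta(M)\quad(X\in N_\bigcirc).$$

We compute them by Kleene iteration. Start from $\sigma^0_X(M)=\emptyset$, extend $\sigma^k$ to sentential forms by the first line, and obtain $\sigma^{k+1}_X$ from the $\sigma^k_\eta$ by the second. The approximants increase pointwise and, as $C$ is finite, stabilize at $\sigma$.

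**Lemma 2.** *If $c\in\sigma_\alpha(M)$, refuter can force the finite game from $\alpha$ to end in a word $w$ with $c\cdot w\in M$. Otherwise, prover can prevent this.*

### 3.2 From Rounds to a Fixed Point

Let $D=\{0,\dots,d\}$ be a set of *priorities*.

**Definition 3.** A *round game* consists of a finite set $V$ and, for each $v\in V$, a game called the round from $v$. A maximal play of a round either fails, or ends after finitely many moves with an *outcome* $(v',i)\in V\times D$. In the latter case, the round from $v'$ is played next. Refuter wins if no round fails and the highest priority occurring infinitely often is odd. Otherwise, prover wins.

A map $f:\mathcal P(V\times D)\to\mathcal P(V)$ is a *summary* of the game if, for all $M$ and $v$, the following holds in the round from $v$. If $v\in f(M)$, refuter can force an outcome in $M$. If $v\notin f(M)$, prover can prevent an outcome in $M$.

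Put $f_0=f$. For $i\le d$ and $M\subseteq V\times\{i+1,\dots,d\}$, let $f_{i+1}(M)$ be the least ($i$ even) or greatest ($i$ odd) fixed point of

$$Z\ \mapsto\ f_i\big(M\cup(Z\times\{i\})\big).$$

**Lemma 4.** *If a round game has the summary $f$, all $f_i$ are well defined and monotone. Refuter wins from every $v\in f_{d+1}(\emptyset)$, and prover wins from every other $v$.*

Kleene iteration evaluates $f_{i+1}$ with at most $|V|+1$ calls to $f_i$. Hence $(|V|+1)^{d+1}$ calls to $f$ decide the game.

### 3.3 From Büchi Automata to Monitors

**Definition 5.** A *monitor* consists of a finite set $U$, an element $u_0\in U$, and a map $\delta:U\times T^*\to U\times D$. On a sequence $w_0,w_1,\dots$ of finite words, it emits the priorities $i_t$ given by $\delta(u_t,w_t)=(u_{t+1},i_t)$. We require that $\limsup_t i_t$ is odd iff $w_0w_1\cdots$ is an infinite word outside $\mathcal L^\omega(A)$.

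We build a monitor from *threads*, which are pairs $(R,B)$ with $B\subseteq R\subseteq Q$. There are $m=3^n$ threads. On a word $w\ne\varepsilon$, a thread computes

$$R'=\rho_w(R),\qquad B'=\rho_w(B)\cup\rho_w^{\mathrm f}(R).$$

Here $\rho_w(\cdot)$ denotes the successors along edges, and $\rho^{\mathrm f}_w(\cdot)$ those along final edges. If $B'=R'\neq\emptyset$, the thread *flashes* and becomes $(R',\emptyset)$. Otherwise it becomes $(R',B')$. So $R$ is a subset construction, and $B$ holds the states reachable through a final state since the last flash or the start.

**Lemma 6.** *Let $w_0,w_1,\dots$ be non-empty words. Then $A$ accepts $w_0w_1\cdots$ iff there are a time $t$ and a state $q$, reachable from $q_{init}$ on $w_0\cdots w_{t-1}$, such that the thread $(\{q\},\emptyset)$ flashes infinitely often on $w_t,w_{t+1},\dots$*

The monitor runs all these threads, oldest first. Its states are the repetition-free lists of threads, and $u_0$ has the single entry $(\{q_{init}\},\emptyset)$. On $\varepsilon$, it keeps its list and emits $0$. On $w\neq\varepsilon$, it does the following.

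1. Update every entry by $w$.
2. Append $(\{q\},\emptyset)$ for every state $q$ occurring in an updated entry, in a fixed order.
3. Delete every entry that equals an earlier one.

Number the positions $1,2,\dots$ before the deletion. A flash at position $j$ raises the value $2(m-j)+2$, and a deletion at position $j$ raises $2(m-j)+3$. The monitor emits the maximum of $1$ and all raised values.

**Lemma 7.** *This is a monitor, with $|U|\le(m+1)^m$ and $d=2m+1$. The value $\delta(u,w)$ depends only on $u$ and $\rho_w$.*

### 3.4 Determinacy and Complexity

Any monitor turns the ω-context-free game into a round game on $V=U\times N$. If the round from $uX$ uses the tail rule $X\to\eta Y$ and derives $w$ with $\delta(u,w)=(u',i)$, its outcome is $(u'Y,i)$. The monitor only observes, so the plays and strategies from $u_0S$ are those of the original game. By Definition 5, each play keeps its winner.

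Suppose that $\delta(u,w)=h_u(c_u\cdot w)$ for an automaton $C$ as in Section 3.1, states $c_u\in C$, and maps $h_u:C\to U\times D$. Write $M_Y=\{(u',i)\mid(u'Y,i)\in M\}$. By Lemma 2, the round game has the following summary. We have $uX\in f(M)$ iff $X$ has a tail rule and

$$c_u\in\sigma_\eta\big(h_u^{-1}(M_Y)\big)\quad\text{for all }(X\in N_\square)\text{ resp. some }(X\in N_\bigcirc)\text{ tail rules }X\to\eta Y.\tag{$*$}$$

**Theorem 8.** *Every ω-context-free game is determined. Its winner can be decided in time $2^{2^{O(n^2)}}\cdot2^{O(\log^2|G|)}$.*

*Proof.* Take the monitor from Lemma 7. Let $C$ be the set of boxes, with $\rho\cdot a=\rho;\rho_a$. Let $c_u=\mathrm{id}$, and let $h_u(\rho)$ be the step of the monitor from $u$ on the box $\rho$. By Lemma 4, refuter wins if $u_0S\in f_{d+1}(\emptyset)$, and prover wins otherwise.

Store each $\sigma_X$ as a table of $b\cdot2^b$ bits. Every step of the Kleene iteration but the last sets a new bit. Computing $\sigma$, and evaluating $f$ once by $(*)$, therefore takes time polynomial in $|G|$, $2^b$, and $|U|$. The number of evaluations is at most

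$$(|U||N|+1)^{2m+2}\ \le\ 2^{O(m^3+m\log|N|)}\ \le\ 2^{O(m^3+\log^2|N|)},$$

using $xy\le x^2+y^2$. With $m=3^n$ and $b=3^{n^2}+1$, the bound follows. ∎

This implies the bound of [13]. The proofs of Lemmas 2 and 4 describe the winning strategies explicitly.

## 4 From Transformers to the Parity Game

It remains to identify the winner with the winner of the parity game in [13]. That game is defined from a deterministic parity automaton $A_P$ for $\mathcal L^\omega(A)$, with states $Q_P$, initial state $q_0$, and priorities $\Omega:Q_P\to D$. A run accepts if the highest priority occurring infinitely often is even.

In this section, we let $C=Q_P\times D$ and

$$(q,i)\cdot a=(p,\max\{i,\Omega(q),\Omega(p)\})\qquad\text{for }q\xrightarrow{a}p.$$

Then $U=Q_P$ with $u_0=q_0$ and $\delta(q,w)=(q,0)\cdot w$ is a monitor. Indeed, it emits $0$ on $\varepsilon$, and on any other word it emits the highest priority on the corresponding piece of the run. So $(*)$ applies, with $c_q=(q,0)$ and $h_q$ the identity.

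We recall the construction of [13]. It uses positive Boolean formulas, including *false*, over the atoms $C$, taken up to equivalence. The formula $(q,i);F$ arises from $F$ by replacing each atom $(p,j)$ with $(p,\max\{i,j\})$. For a family $H=(H_p)_{p\in Q_P}$, the formula $F:H$ arises from $F$ by replacing each atom $(p,j)$ with $(p,j);H_p$. Let $\varphi$ be the least solution, reached by Kleene iteration from *false*, to

$$\varphi_{q\varepsilon}=(q,0),\qquad\varphi_{qa}=(q,0)\cdot a,\qquad\varphi_{q\alpha\beta}=\varphi_{q\alpha}:(\varphi_{p\beta})_p,$$

$$\varphi_{qX}=\bigwedge_{X\to\eta}\varphi_{q\eta}\quad(X\in N_\square),\qquad\quad\varphi_{qX}=\bigvee_{X\to\eta}\varphi_{q\eta}\quad(X\in N_\bigcirc).$$

Let $F.Y$ be $F$ with each atom $(p,i)$ renamed to $(pY,i)$. The formula $\varphi^e_{qX}$ is the conjunction ($X\in N_\square$) or disjunction ($X\in N_\bigcirc$) of the $\varphi_{q\eta}.Y$ over all tail rules $X\to\eta Y$. It is *false* if there is no such rule. Fix a conjunctive normal form for it.

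In the parity game $\mathcal P_{G,A_P}$, prover moves from a vertex $qX$ to a clause of $\varphi^e_{qX}$. Refuter picks an atom $(pY,i)$ of the clause, and the play passes through a vertex of priority $i$ to $pY$. An empty clause has a self-loop. All other vertices have priority $0$. Prover wins if the highest priority occurring infinitely often is even.

We write $M\models F$ if $F$ holds when exactly the atoms in $M$ are true. The formulas turn out to be a notation for the transformers (Appendix B).

**Lemma 9.** *$M\models\varphi_{q\alpha}$ iff $(q,0)\in\sigma_\alpha(M)$.*

**Theorem 10.** *Let $A_P$ be any deterministic parity automaton for $\mathcal L^\omega(A)$. A player wins the ω-context-free game from $S$ iff she wins $\mathcal P_{G,A_P}$ from $q_0S$.*

*Proof.* The parity game is a round game on $Q_P\times N$, where a round fails if the chosen clause is empty. If $M$ meets every clause of $\varphi^e_{qX}$, refuter can force an outcome in $M$ from $qX$. Otherwise prover can prevent it. So $M\mapsto\{qX\mid M\models\varphi^e_{qX}\}$ is a summary. By Lemma 9, it is the map $f$ from $(*)$. By Lemma 4, round games with the same summary have the same winners. ∎

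The algorithm of [13] also meets its stated bound. Its first step is to construct $A_P$ with $2^{O(n\log n)}$ states and $O(n)$ priorities, in time polynomial in $|T|$ and $2^{n\log n}$ [16]. There are then $\ell=|C||N|\le|C|^2+|N|^2$ atoms $(pY,i)$. Using truth tables, the formulas and the parity game are built in time $2^{O(\ell)}\cdot|G|^{O(1)}$. Lemma 4 solves this game with $(|Q_P||N|+1)^{d+1}\le2^{\ell}$ passes over it. The total is $2^{2^{O(n\log n)}}\cdot2^{O(|G|^2)}$.

## 5 Liveness Verification

Monitors also give the verification result [13, Theorem 10], with the pigeonhole principle in place of Ramsey's theorem. Let $\mathcal L^\omega(G)$ be the set of infinite words derived by infinite sequences of rounds from $S$. Consider the least sets of boxes satisfying

$$\Lambda_X\supseteq\Lambda_\eta\ \text{ for rules }X\to\eta,\qquad \Delta_{Y,Y}\ni\mathrm{id},\qquad\Delta_{X,Y}\supseteq\Lambda_\eta;\Delta_{Z,Y}\ \text{ for tail rules }X\to\eta Z,$$

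where $\Lambda_\varepsilon=\{\mathrm{id}\}$, $\Lambda_a=\{\rho_a\}$, and $\Lambda_{\alpha\beta}=\Lambda_\alpha;\Lambda_\beta$. Then $\Lambda_X$ consists of the boxes of the words derivable from $X$. Likewise, $\Delta_{X,Y}$ consists of the boxes of the words derived by finitely many rounds leading from $X$ to $Y$. Indeed, these sets solve the inequalities, and by induction on derivations every solution contains them.

A pair $(\tau,\rho)$ is a *lasso* if $\rho=\mathrm{id}$, or if some $\tau$-successor of $q_{init}$ can reach, in the graph $\rho$, a cycle with a final edge. Here $\tau=\mathrm{id}$ is read as the identity relation. For $y\ne\varepsilon$, the pair $(\rho_x,\rho_y)$ is a lasso iff $A$ accepts $xy^\omega$. This is because accepting runs on $y^\omega$ correspond to paths with infinitely many final edges in the finite graph $\rho_y$.

**Theorem 11.** *$\mathcal L^\omega(G)\subseteq\mathcal L^\omega(A)$ iff, for every $X\in N$, all pairs in $\Delta_{S,X}\times\Delta_{X,X}$ are lassos.*

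*Proof.* Suppose rounds from $S$ to $X$ derive $x$, rounds from $X$ to $X$ derive $y$, and $(\rho_x,\rho_y)$ is no lasso. Then $y\ne\varepsilon$, and $xy^\omega$ violates the inclusion.

Conversely, run a monitor on rounds that derive a violating word. The highest priority $i$ emitted infinitely often is odd. Some pair $uX$ recurs infinitely often, so it has two occurrences between which the highest priority is $i$. Let $x$ be derived before the first occurrence and $y$ between the two. Repeating the latter rounds forever again yields the limit superior $i$. So $xy^\omega$ is infinite and rejected, and $(\rho_x,\rho_y)\in\Delta_{S,X}\times\Delta_{X,X}$ is no lasso. ∎

## A Details on Section 3

**Proof of Lemma 2.** We show the first claim for every approximant $\sigma^k$, by induction on $k$. It is clear for $\varepsilon$ and for terminals. It passes from $\alpha$ and $\beta$ to $\alpha\beta$: if $c\in\sigma^k_\alpha(\sigma^k_\beta(M))$, refuter first turns $\alpha$ into a word $x$ with $c\cdot x\in\sigma^k_\beta(M)$, and then $\beta$ into a word $y$ with $c\cdot xy\in M$. This leaves the non-terminals, where nothing is claimed for $k=0$. If $c\in\sigma^{k+1}_X(M)$, refuter can ensure that the first move $X\to\eta$ satisfies $c\in\sigma^k_\eta(M)$, and the induction hypothesis applies.

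For the second claim, prover maintains $c\notin\sigma_\gamma(M)$ for the current position $\gamma$. She can do so because $\sigma_{wX\beta}(M)$ is the intersection of the sets $\sigma_{w\eta\beta}(M)$ over the rules $X\to\eta$ if she owns $X$, and their union otherwise. At a terminal word $w$, the invariant says $c\cdot w\notin M$. ∎

**Proof of Lemma 4.** For $i\le d+1$ and $M\subseteq V\times\{i,\dots,d\}$, let $\Gamma_i(M)$ be the round game with one change: the first outcome of priority at least $i$ stops the play, and refuter then wins iff this outcome lies in $M$. We show by induction on $i$ that refuter wins $\Gamma_i(M)$ from $f_i(M)$ and prover wins it from the complement. This makes $f_i$ monotone, since enlarging $M$ only helps refuter. The case $i=0$ is the definition of a summary, and $i=d+1$ is the lemma.

For the step, abbreviate $\Gamma_i(M\cup(Z\times\{i\}))$ by $\Gamma[Z]$. The game $\Gamma_{i+1}(M)$ is played and judged like $\Gamma[Z]$, unless $\Gamma[Z]$ stops with an outcome $(v',i)$. In that case, $\Gamma_{i+1}(M)$ *restarts* from $v'$, and the rounds played so far have no influence on its winner.

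Let $i$ be even. Put $Z_0=\emptyset$ and $Z_{k+1}=f_i(M\cup(Z_k\times\{i\}))$, with limit $Z=f_{i+1}(M)$.

- Refuter wins from $Z_k$, by induction on $k$. From $Z_{k+1}$, she follows her winning strategy for $\Gamma[Z_k]$. She either wins without a restart, or the game restarts in $Z_k$.
- Prover wins from $V\setminus Z$. As $Z$ is a fixed point, she wins $\Gamma[Z]$ from there. If she follows that strategy, any restart is again outside $Z$, and she begins anew. With finitely many restarts, she wins the last part and hence the play. With infinitely many, the highest priority occurring infinitely often is $i$, which is even.

For odd $i$, start from $Z_0=V$ and exchange the players. Prover wins from $V\setminus Z_k$ by the first argument, and refuter wins from $Z$ by the second. ∎

**Proof of Lemma 6.** Suppose the thread flashes infinitely often. At each flash, its set $R$ is non-empty. Every state in it is reached through a final state from some state in the set $R$ at the previous flash, or from $q$ in the case of the first flash. König's lemma yields an infinite chain of such paths from $q$. Prefixed with a path from $q_{init}$ to $q$, it is an accepting run.

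Conversely, fix an accepting run, and let $q_t$ be its state after $w_0\cdots w_{t-1}$. For $s\ge t$, let $R^t_s$ be the set of states reachable from $q_t$ on $w_t\cdots w_{s-1}$. Then

$$q_s\in R^{t'}_s\subseteq R^t_s\qquad\text{for }t\le t'\le s.$$

Choose $t$ so that $r=\limsup_s|R^t_s|$ is minimal. For each $t'\ge t$, we have $|R^t_s|\le r$ for almost all $s$ and $|R^{t'}_s|\ge r$ for infinitely many $s$. Hence $R^{t'}_s=R^t_s$ for infinitely many $s$.

Start the thread $(\{q_t\},\emptyset)$ at time $t$. At time $s$ it has the form $(R^t_s,B_s)$. Suppose it flashes only finitely often. Pick $t'>t$ so that the run visits a final state while reading $w_{t'-1}$, and no flash occurs on this word or later. Then $q_{t'}\in B_{t'}$, and so $R^{t'}_s\subseteq B_s$ for all $s\ge t'$. Thus $B_s=R^t_s\ne\emptyset$ for some $s>t'$. This would have caused a flash, a contradiction. ∎

**Proof of Lemma 7.** The bounds and the dependence on $\rho_w$ are clear from the construction. If almost all $w_t$ are empty, the limit superior is $0$, as required. Otherwise, the empty words affect neither the lists nor the limit superior, so we may assume there are none.

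By induction on $t$, the states occurring in the list at time $t$ are exactly those reachable on $w_0\cdots w_{t-1}$, and the list contains $(\{q\},\emptyset)$ for each of them. A deleted entry always leaves a copy behind. So the list holds exactly the current values of the threads from Lemma 6 that have been started so far.

Follow one such thread, currently at position $j$. Its position decreases if a deletion occurs at a position $\le j$, and stays $j$ otherwise. In particular, it is eventually constant. Therefore, some thread flashes infinitely often iff there is a position $j$ with infinitely many flashes and only finitely many deletions at positions $\le j$.

The odd values above $2(m-j)+2$ are exactly those raised by deletions at positions $\le j$. So such a $j$ exists iff the highest priority emitted infinitely often is even. Lemma 6 concludes the proof. ∎

## B Details on Section 4

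**Proof of Lemma 9.** A family of formulas $H$ defines the transformer

$$[H](M)=\{(p,i)\mid M\models(p,i);H_p\}.$$

Let $F$ be another family. The formula $(q,i);(F_q:H)$ is $F_q$ with each atom $(p,j)$ replaced by $(p,\max\{i,j\});H_p$. So $M$ satisfies it iff $[H](M)\models(q,i);F_q$. This means

$$[(F_q:H)_q]=[F]\circ[H].$$

Moreover, $[\cdot]$ turns *false*, $\wedge$, and $\vee$ into $\emptyset$, $\cap$, and $\cup$. It maps the families for $\varepsilon$ and $a$ to $\sigma_\varepsilon$ and $\sigma_a$. By induction, it maps each Kleene approximant of $\varphi$ to the corresponding approximant of $\sigma$. Hence $[(\varphi_{q\alpha})_q]=\sigma_\alpha$. Since $(q,0);\varphi_{q\alpha}=\varphi_{q\alpha}$, the claim follows. ∎
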